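# Hyperparameter Stability Forces Convexity, with Application to Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The output of a randomized learner depends on its training data and on its random choices. For *stochastic gradient descent* (SGD), these choices are the indices of the examples it visits. London [15, 16] treats them as hyperparameters. He shows that an algorithm that is insensitive to each example and to each hyperparameter generalizes with high probability, even when its sampling distribution depends on the data. He verifies both conditions for SGD on strongly convex losses, and leaves open whether *hyperparameter stability* is possible without (strong) convexity. The answer determines whether his bounds can apply to non-convex models.

Earlier work does not settle this question. Positive results give sufficient conditions for data stability, such as convexity [3, 13] or gradient domination [5]. Negative results concern specially constructed losses [21], sparse algorithms [20], or the worst loss in a class [7]. Shalev-Shwartz et al. [18] showed that every learnable problem has a stable randomized learner, but that learner may depend arbitrarily on its randomness. Zhou et al. [22] replaced hyperparameter stability by a different assumption. To our knowledge, no previous result identifies the problems on which London's conditions can be met.

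We show that these problems are convex. The relevant notion, which we call *intrinsic convexity*, does not depend on the parameterization: every mixture of two hypotheses must be matched, on all examples at once, by a single hypothesis. Our first two theorems concern SGD on smooth, possibly non-convex losses, and do not assume that it finds good solutions.

- With decaying step sizes, suppose the variance due to sampling vanishes. Then uniform sampling converges to the best training loss that *any* example sequence can attain, and the loss is intrinsically convex on the set of limit points of SGD. If the hyperparameter stability after $T$ steps is $\mathrm{O}(1/T)$, the loss is intrinsically *strongly* convex there. This is a converse to London's stability theorem, and it recovers his constant within a factor of two.
- With a constant step size, suppose SGD becomes stable as the step size shrinks, at any rate, for runs of every length. Then the loss is intrinsically convex on the set that SGD can reach. With the sigmoid loss, a neural network can thus be trained stably only where it acts as a linear model with fixed features.

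Our third theorem shows that changing the algorithm does not help. For consistent, hyperparameter-stable learners on $n$ examples, every problem with a compact, connected hypothesis space has one of three behaviors. Data stability $\mathrm{O}(1/n)$ is attainable exactly when the problem is intrinsically strongly convex. For the other intrinsically convex problems, the attainable rates are exactly $\omega(1/n)$. For all remaining problems, they are exactly $\omega(1/\sqrt n)$.

## 2 Preliminaries

Let $\mathcal Z$ be a measurable space of examples, and let $\mathcal H$ be a compact, connected metric space of hypotheses. The loss, $L:\mathcal H\times\mathcal Z\to[0,1]$, is measurable in $z$, and the functions $L(\cdot,z)$ are equicontinuous. A bounded Lipschitz loss on a ball of parameters is one example. We call $\ell_h\triangleq L(h,\cdot)$ the *profile* of $h$. For a distribution $\mathbb D$ on $\mathcal Z$, write $\langle\mathbb D,f\rangle\triangleq\mathbb E_{z\sim\mathbb D}[f(z)]$ and $R_{\mathbb D}(h)\triangleq\langle\mathbb D,\ell_h\rangle$. Total variation distance is denoted by $D_{\rm TV}$.

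Following [15], a randomized learner is a map $\mathcal A:\mathcal Z^n\times\Theta\to\mathcal H$, together with a product measure $\mathbb P$ on $\Theta=\prod_{t=1}^T\Theta_t$. The risk and empirical risk of $\mathcal A(S,\theta)$ are $R(S,\theta)$ and $\hat R(S,\theta)$. Their averages over $\theta\sim\mathbb Q$ are $R(S,\mathbb Q)$ and $\hat R(S,\mathbb Q)$. The *excess risk* is

$$\varepsilon(\mathcal A)\triangleq\sup_{\mathbb D}\Big(\mathop{\mathbb E}_{S\sim\mathbb D^n}[R(S,\mathbb P)]-\min_{\mathcal H}R_{\mathbb D}\Big).$$

**Stochastic gradient descent.** Whenever we discuss SGD, $\mathcal H\subset\mathbb R^d$ is compact and convex. Each gradient $\nabla L(\cdot,z)$ has norm at most $\lambda$ and is $\sigma$-Lipschitz. The loss need not be convex. From a fixed $\mathbf w_0$, SGD computes

$$\mathbf w_t=\Pi_{\mathcal H}\big(\mathbf w_{t-1}-\eta_t\nabla L(\mathbf w_{t-1},z_{\theta_t})\big)$$

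and returns $\mathbf w_T$. Here $\Pi_{\mathcal H}$ is the Euclidean projection, and $\mathbb P$ is uniform on $\{1,\dots,n\}^T$. This includes unprojected SGD whose iterates stay in a fixed ball.

## 3 Stability

We use the two notions from [9, 15].

**Definition 1** (Data Stability)**.** The coefficient $\beta_{\mathcal Z}$ is the supremum of $|\mathbb E_{\theta\sim\mathbb P}[L(\mathcal A(S,\theta),z)-L(\mathcal A(S',\theta),z)]|$ over all $z$ and all $S,S'$ that differ in one example.

**Definition 2** (Hyperparameter Stability)**.** The coefficient $\beta_\Theta$ is the supremum of $|L(\mathcal A(S,\theta),z)-L(\mathcal A(S,\theta'),z)|$ over all $S,z$ and all $\theta,\theta'$ that differ in one coordinate.

For SGD, we write $\beta_\Theta(T)$ for the supremum over datasets of every size. It is the largest effect of replacing one entry of a sequence in $\mathcal Z^T$. For $\gamma$-strongly convex losses and $\eta_t=1/(\gamma t+\sigma)$, London [15, Theorem 1] proves $\beta_{\mathcal Z}\le2\lambda^2/(\gamma n)$ and $\beta_\Theta(T)\le2\lambda^2/(\gamma T)$.

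His risk bound [15, Theorem 3] states that, with probability at least $1-\delta$, every posterior $\mathbb Q$ satisfies

$$R(S,\mathbb Q)-\hat R(S,\mathbb Q)\le\beta_{\mathcal Z}+\sqrt{2\Big(\tfrac{(1+2n\beta_{\mathcal Z})^2}{n}+4T\beta_\Theta^2\Big)\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\tfrac2\delta\Big)}.\tag{1}$$

The right side can vanish only if $T\beta_\Theta^2\to0$. By the Efron–Stein inequality [2], the same quantity controls the variance due to randomization:

$$\mathop{\rm Var}_{\theta\sim\mathbb P}\big[L(\mathcal A(S,\theta),z)\big]\le T\beta_\Theta^2/4.\tag{2}$$

### 3.1 Intrinsic Convexity

Definitions 1 and 2 see a hypothesis only through its profile, so we define convexity in the same terms. Let

$$\Delta(h,h')\triangleq\sup_z\big(L(h,z)-L(h',z)\big)_+$$

be the most by which $h'$ beats $h$ on any example.

**Definition 3** (Intrinsic Convexity)**.** For $\gamma\ge0$, a compact set $\mathcal K\subseteq\mathcal H$ is *$\gamma$-convex* if, for all $h_0,h_1\in\mathcal K$ and $\alpha\in[0,1]$, there is an $h\in\mathcal K$ such that, for every $z$,

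$$L(h,z)\le(1-\alpha)L(h_0,z)+\alpha L(h_1,z)-\frac\gamma2\Big[(1-\alpha)\Delta(h,h_0)^2+\alpha\,\Delta(h,h_1)^2\Big].\tag{3}$$

The loss is *intrinsically convex* on $\mathcal K$ if this holds with $\gamma=0$, and *intrinsically strongly convex* if it holds with some $\gamma>0$.

The case $\gamma=0$ is Fan's convex-like condition [10]. If the loss is $\gamma$-strongly convex and $\lambda$-Lipschitz in the usual sense, then $h=(1-\alpha)h_0+\alpha h_1$ shows that $\mathcal H$ is $(\gamma/\lambda^2)$-convex.

**Relationship to continuous selection.** Our proofs build on a classical principle: if minimizers can be chosen continuously, the underlying set tends to be convex. Kainen et al. [14] used it to show that best approximation by neural networks is discontinuous. Our treatment of strong convexity adapts its duality with smoothness; van Erven et al. [19] give a related result for proper losses. Fixed-point theorems have also been used to limit replicability [6].

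## 4 Converse Theorems

We begin with SGD, for which stability alone implies both optimality and convexity. We then turn to arbitrary algorithms.

### 4.1 SGD with Decaying Step Sizes

Fix step sizes with $\sum_t\eta_t^2<\infty$, such as those of [15]. For a finite $F\subseteq\mathcal Z$, let $W_t(F)$ be the set of $t$-th iterates over all sequences of examples from $F$. Define

$$\mathcal K_F\triangleq\bigcap_{t}\overline{\bigcup_{s\ge t}W_s(F)},\qquad\mathcal K_\infty\triangleq\overline{\bigcup_F\mathcal K_F}.$$

Thus, $\mathcal K_\infty$ contains every limit point of SGD, for every dataset and sampling strategy. Let

$$V_T\triangleq\sup_{S,z}\mathop{\rm Var}_{\theta\sim\mathbb P}[L(\mathbf w_T,z)],$$

where $S$ ranges over datasets of all sizes.

**Theorem 1.** *Suppose $\liminf_TV_T=0$. By Equation 2, this holds whenever $\liminf_TT\beta_\Theta(T)^2=0$. Then:*

*(a) For every dataset $S$,* $\ \lim_{T}\hat R(S,\mathbb P)=\lim_{T}\min_\theta\hat R(S,\theta)$.

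*(b) The loss is intrinsically convex on $\mathcal K_\infty$.*

*(c) If $\beta_\Theta(T)\le B/T$ for some $B>0$ and infinitely many $T$, then $\mathcal K_\infty$ is $(1/B)$-convex.*

The proof is in Appendix A.2. Under London's assumptions, $\mathcal H$ is $(\gamma/\lambda^2)$-convex and $B=2\lambda^2/\gamma$. From this value of $B$ alone, part (c) recovers the modulus $\gamma/(2\lambda^2)$ on $\mathcal K_\infty$.

Parts (a) and (b) assume only that typical runs agree, so they also cover mean-square relaxations of Definition 2. Part (a) limits what data-dependent sampling can achieve. If $T\beta_\Theta(T)^2\to0$, a curriculum may speed up training, but it cannot lead SGD to a lower training loss in the limit.

Ordinary convexity cannot replace Definition 3 in the theorem. Let $\psi$ be a smooth, increasing diffeomorphism of $\mathcal H=[0,1]$. For $z\in\{0,1\}$, let $\partial_wL(w,z)=(\psi(w)-z)/\psi'(w)$, up to normalization. This loss is non-convex for suitable $\psi$. In the coordinate $\psi(w)$, however, a small step is $(1-\eta_t+\mathrm O(\eta_t^2))$-Lipschitz. The steps $\eta_t=1/(t+t_0)$, with $t_0$ large, therefore give $\beta_\Theta(T)=\mathrm O(1/T)$.

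### 4.2 SGD with a Constant Step Size

For a constant step size $\eta$, let $\beta^\star(\eta)\triangleq\sup_T\beta_\Theta(T)$. Losses that are smooth and convex on $\mathbb R^d$ satisfy $\beta^\star(\eta)\le2\lambda^2\eta$ for $\eta\le2/\sigma$, because their updates are non-expansive [13]. We prove a converse that requires no rate.

Let $W(\eta)$ be the closure of the set of all iterates, over all example sequences. Call $\mathbf w$ *stationary* for $R_{\mathbb D}$ if $\langle\nabla R_{\mathbb D}(\mathbf w),\mathbf v-\mathbf w\rangle\ge0$ for all $\mathbf v\in\mathcal H$. Call the loss *regular* if, for each finitely supported $\mathbb D$, the values of $R_{\mathbb D}$ at its stationary points contain no interval. Convex losses are regular. By Sard's theorem, so is every $C^d$ loss when $\mathcal H$ is a ball.

**Theorem 2.** *Assume the loss is regular, and suppose $\beta^\star(\eta_j)\to0$ for some sequence $\eta_j\to0$. Pass to a subsequence along which $W(\eta_j)$ converges in Hausdorff distance to a compact set $\mathcal K$. Then:*

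*(a) For every dataset, with empirical distribution $\mathbb D$, SGD that cycles through the data satisfies $\limsup_j\limsup_TR_{\mathbb D}(\mathbf w_T)\le\min_{\mathcal K}R_{\mathbb D}$.*

*(b) The loss is intrinsically convex on $\mathcal K$.*

The proof is in Appendix A.3. For classification, the conclusion takes a concrete form.

**Corollary 1.** *Let $\mathcal Z=\mathcal X\times\{\pm1\}$ and $L(\mathbf w,(x,y))=(1-yf_{\mathbf w}(x))/2$, where $f_{\mathbf w}:\mathcal X\to[-1,1]$ is, for instance, a network with a $\tanh$ output. Under the conditions of Theorem 2, there are fixed functions $\phi_0,\dots,\phi_d$ such that $f_{\mathbf w}\in\phi_0+\operatorname{span}(\phi_1,\dots,\phi_d)$ for all $\mathbf w\in\mathcal K$.*

*Proof.* Applying Equation 3 with both labels gives $f_h=(1-\alpha)f_{h_0}+\alpha f_{h_1}$. Hence, $\{f_{\mathbf w}:\mathbf w\in\mathcal K\}$ is convex. It is a Lipschitz image of a subset of $\mathbb R^d$, so its Hausdorff dimension in the supremum norm is at most $d$. It therefore contains no $(d+1)$-dimensional simplex. □

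Even one neuron, $f_{\mathbf w}(x)=\tanh\langle\mathbf w,x\rangle$, with weights and inputs in the unit ball, fails this test. Repeating one example moves $\mathbf w$ along a segment from $\mathbf w_0=0$, and the functions on that segment span an infinite-dimensional space. Thus, $\liminf_{\eta\to0}\beta^\star(\eta)>0$.

### 4.3 Arbitrary Algorithms

Call a positive sequence $(\beta_n)$ *attainable* if there are learners $\mathcal A_n$, each with its own $\Theta$, $T$ and $\mathbb P$, such that

$$\beta_{\mathcal Z}\le\beta_n,\qquad T\beta_\Theta^2\to0,\qquad\varepsilon(\mathcal A_n)\to0.$$

Deterministic learners are included, since they have $\beta_\Theta=0$.

**Theorem 3.** *Every problem $(\mathcal H,\mathcal Z,L)$ as in Section 2 falls into exactly one of the following cases.*

*(a) The loss is intrinsically strongly convex on $\mathcal H$. Let $\gamma^\star\in(0,\infty]$ be the supremum of the $\gamma$ for which $\mathcal H$ is $\gamma$-convex. Then $(\beta_n)$ is attainable if $\liminf n\beta_n>3/\gamma^\star$, and is not attainable if $\liminf n\beta_n<1/\gamma^\star$.*

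*(b) The loss is intrinsically convex on $\mathcal H$, but not strongly. Then $(\beta_n)$ is attainable if and only if $n\beta_n\to\infty$.*

*(c) The loss is not intrinsically convex on $\mathcal H$. Then $(\beta_n)$ is attainable if and only if $\sqrt n\,\beta_n\to\infty$. Moreover, there are $c>0$ and $k\in\mathbb N$, depending only on the problem, such that every learner with $\beta_{\mathcal Z}\le c$ and $T\beta_\Theta^2\le c$ has*

$$\varepsilon(\mathcal A)\ge c\,(1+\sqrt n\,\beta_{\mathcal Z})^{-3k}.\tag{4}$$

The proof is in Appendices A.4 and A.5. With weights and inputs in a ball, ridge regression falls under (a), unregularized logistic regression under (b), and the neuron above under (c).

The gap between $1/n$ and $1/\sqrt n$ is due to hyperparameter stability. Without that requirement, empirical risk minimization on a random subsample attains any rate $\omega(1/n)$ on every one of these problems (cf. [18]).

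Equation 4 also limits the sharpest known bounds for deterministic algorithms, which are of order $\beta_{\mathcal Z}\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}$ (see [17], improving [4, 11]). It implies

$$\beta_{\mathcal Z}+\varepsilon(\mathcal A)=\Omega\big(n^{-1/2+1/(6k+2)}\big).$$

These bounds therefore cannot certify an excess risk of $\tilde{\mathrm O}(1/\sqrt n)$ for any problem in case (c). Uniform convergence gives that rate for every Lipschitz loss on a ball in $\mathbb R^d$.

## 5 Discussion

Strong convexity entered [15] as a convenient first case. We have shown that, in intrinsic form, it is necessary for the stability rates proved there. Intrinsic convexity is necessary for Equation 1 to vanish for any consistent learner.

The results have limits. Theorems 1 and 2 give necessary conditions for the stability of SGD, and we do not claim that they are sufficient. The supremum over $T$ in Theorem 2 cannot simply be dropped, since every smooth loss is stable over runs with $\eta T=o(\ln(1/\eta))$. The learners in Theorem 3 need not be efficient. Finally, as in [15], all coefficients are uniform over datasets. A theory of adaptive sampling for intrinsically non-convex models will have to restrict the data, stop training early, or tolerate lasting disagreement between runs.

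## A Supplemental Material

Throughout, $F\subseteq\mathcal Z$ is finite, $k\triangleq|F|$, and $\mathcal P(F)$ is the simplex of distributions on $F$. Given $h_0,h_1$ and $\alpha$, we write $\bar\ell\triangleq(1-\alpha)\ell_{h_0}+\alpha\ell_{h_1}$.

Both sides of Equation 3 are continuous in $(h,h_0,h_1)$, and $\mathcal K$ is compact. To prove that $\mathcal K$ is $\gamma$-convex, it therefore suffices to take $h_0,h_1$ from a dense subset, and to satisfy Equation 3 on an arbitrary finite $F$ with arbitrarily small additive error.

### A.1 Technical Lemmas: From Minimizers to Convexity

The first lemma is the single-valued Gale–Nikaido–Debreu lemma [12].

**Lemma 1.** *Let $u:\mathcal P(F)\to\mathbb R^F$ be continuous, with $\langle\mathbb D,u(\mathbb D)\rangle\le\epsilon$ for all $\mathbb D$. Then, for some $\mathbb D$, every coordinate of $u(\mathbb D)$ is at most $\epsilon$.*

*Proof.* By Brouwer's theorem, $\mathbb D\mapsto\Pi_{\mathcal P(F)}(\mathbb D+u(\mathbb D))$ has a fixed point. There, $\langle\mathbb D'-\mathbb D,u(\mathbb D)\rangle\le0$ for all $\mathbb D'\in\mathcal P(F)$. Take $\mathbb D'$ to be a point mass. □

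**Lemma 2.** *Let $\mathcal K\subseteq\mathcal H$ be compact and $B>0$. For each finitely supported $\mathbb D$, let $\pi_{\mathbb D}$ be a probability measure supported on the minimizers of $R_{\mathbb D}$ over $\mathcal K$. If the mean profiles $g_{\mathbb D}\triangleq\int\ell_h\,d\pi_{\mathbb D}(h)$ satisfy*

$$\|g_{\mathbb D}-g_{\mathbb D'}\|_\infty\le B\,D_{\rm TV}(\mathbb D,\mathbb D'),\tag{5}$$

*then $\mathcal K$ is $(1/B)$-convex.*

*Proof.* Fix $\mathbb D$ and $z$. For $s\ge0$, let

$$\Phi(s)\triangleq\min_{h\in\mathcal K}\{R_{\mathbb D}(h)+sL(h,z)\}.$$

This function is concave and Lipschitz. Let $\mathbb D_s$ be the normalization of $\mathbb D$ plus mass $s$ at $z$. The minimum defining $\Phi(s)$ is attained throughout the support of $\pi_{\mathbb D_s}$, so $g_{\mathbb D_s}(z)$ is a supergradient of $\Phi$ at $s$. By Equation 5, it is at least $g_{\mathbb D}(z)-Bs$. Integrating, we obtain, for every $h\in\mathcal K$,

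$$R_{\mathbb D}(h)+sL(h,z)\ge\Phi(s)\ge\Phi(0)+s\,g_{\mathbb D}(z)-Bs^2/2.$$

Optimizing over $s$ gives

$$R_{\mathbb D}(h)-\min_{\mathcal K}R_{\mathbb D}\ge\frac{\big(g_{\mathbb D}(z)-L(h,z)\big)_+^2}{2B}.\tag{6}$$

In particular, $L(h,z)\ge g_{\mathbb D}(z)$ on the support of $\pi_{\mathbb D}$. Since $L(\cdot,z)$ is continuous and has mean $g_{\mathbb D}(z)$, equality holds on the whole support. As $z$ was arbitrary, $g_{\mathbb D}=\ell_{h_{\mathbb D}}$ for any $h_{\mathbb D}$ in the support.

Now fix $h_0,h_1\in\mathcal K$, $\alpha$ and $F$. On $F$, define

$$u(\mathbb D)\triangleq\ell_{h_{\mathbb D}}-\bar\ell+\frac1{2B}\Big[(1-\alpha)\Delta(h_{\mathbb D},h_0)^2+\alpha\,\Delta(h_{\mathbb D},h_1)^2\Big].$$

By Equation 5, $u$ is continuous. Taking the supremum over $z$ in Equation 6, for $h_0$ and for $h_1$, gives $\langle\mathbb D,u(\mathbb D)\rangle\le0$. Lemma 1 yields a $\mathbb D$ for which $h_{\mathbb D}$ satisfies Equation 3 on $F$, with $\gamma=1/B$. □

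When stability is too weak to make the output concentrate, we construct a nearly continuous family of example sequences. We use the Freudenthal triangulation of $\mathcal P(F)$ of order $m$, whose vertices are the distributions with denominator $m$. Each cell has $k$ vertices and total variation diameter at most $k/m$. Each vertex lies in at most $k!$ cells. Fix a total order on the vertices, and list the vertices of each cell in that order.

A *splice* of $S_1,\dots,S_k\in F^n$ is specified by cut points $0=x_0\le x_1\le\dots\le x_k=1$. Its $i$-th entry is the $i$-th entry of $S_l$, where $x_{l-1}<i/n\le x_l$.

**Lemma 3.** *Suppose each coordinate of $f:F^n\to\mathbb R^F$ changes by at most $\beta$ when one entry is replaced. Assign a sequence $S_p\in F^n$ to each vertex $p$. Assume $\langle\mathbb D,f(S)\rangle\le\epsilon$ whenever $\mathbb D$ lies in a cell and $S$ is a splice of that cell's sequences. Then, for some $S$, every coordinate of $f(S)$ is at most $\epsilon+2k\beta$.*

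*Proof.* Let $c_p(\mathbb D)$ be the total barycentric weight that $\mathbb D$ gives to the vertices up to and including $p$. This is continuous in $\mathbb D$. Define $S(\mathbb D)$ by taking entry $i$ from $S_p$, for the first $p$ with $c_p(\mathbb D)\ge i/n$. It is a splice for any cell containing $\mathbb D$.

For fixed $\mathbb D$, the numbers $c_p(\mathbb D)$ take at most $k$ positive values. Unless $i/n$ is one of them, the source of entry $i$ is constant near $\mathbb D$. Thus, $\mathbb D$ has an open neighborhood on which $f(S(\cdot))$ stays within $k\beta$ of $f(S(\mathbb D))$.

Choose a finite subcover, with centers $\mathbb D_i$, and a subordinate partition of unity $(\chi_i)$. The function $u\triangleq\sum_i\chi_i\,f(S(\mathbb D_i))$ is continuous, and is within $k\beta$ of $f(S(\cdot))$ everywhere. Apply Lemma 1 with $\epsilon+k\beta$. □

Finally, we need a descent inequality for projected SGD. We use the Moreau envelope, following Davis and Drusvyatskiy [8]. For $0<\mu\le1/(2\sigma)$ and $\mathbf w\in\mathcal H$, let

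$$\varphi(\mathbf w)\triangleq\min_{\mathbf v\in\mathcal H}\Big\{R_{\mathbb D}(\mathbf v)+\frac{\|\mathbf v-\mathbf w\|^2}{2\mu}\Big\}.$$

The objective is strongly convex, so its minimizer, $\hat{\mathbf w}$, is unique and continuous in $\mathbf w$. By the Lipschitz property,

$$R_{\mathbb D}-\mu\lambda^2/2\le\varphi\le R_{\mathbb D}.\tag{7}$$

**Lemma 4.** *(a) If $\mathbf w'$ results from one step of size $\eta$ from $\mathbf w$, on $z\sim\mathbb D$, then $\mathbb E[\varphi(\mathbf w')]\le\varphi(\mathbf w)+\eta^2\lambda^2/(2\mu)$.*

*(b) Suppose $\mathbf w'$ results from $m$ steps of size $\eta$ from $\mathbf w$, on examples whose empirical distribution is within total variation $\kappa$ of $\mathbb D$. Then, with $C\triangleq2\lambda^2+\sigma\lambda\operatorname{diam}\mathcal H$,*

$$\varphi(\mathbf w')\le\varphi(\mathbf w)-\frac{\eta m}\mu\Big(\frac{\|\hat{\mathbf w}-\mathbf w\|^2}{4\mu}-2\kappa-Cm\eta\Big).$$

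*Proof.* Let $\xi(\mathbf v,z)\triangleq L(\hat{\mathbf w},z)-L(\mathbf v,z)+\frac\sigma2\|\hat{\mathbf w}-\mathbf v\|^2$. Smoothness gives $\langle\nabla L(\mathbf v,z),\hat{\mathbf w}-\mathbf v\rangle\le\xi(\mathbf v,z)$. Since projection is non-expansive, a step from $\mathbf v$ to $\mathbf v^+$ satisfies

$$\|\hat{\mathbf w}-\mathbf v^+\|^2\le\|\hat{\mathbf w}-\mathbf v\|^2+2\eta\,\xi(\mathbf v,z)+\eta^2\lambda^2.\tag{8}$$

From $\varphi(\mathbf w)\le R_{\mathbb D}(\mathbf w)$ and $\mu\le1/(2\sigma)$, we have $\mathbb E_{z\sim\mathbb D}[\xi(\mathbf w,z)]\le-\|\hat{\mathbf w}-\mathbf w\|^2/(4\mu)$. Also,

$$\varphi(\mathbf w')\le R_{\mathbb D}(\hat{\mathbf w})+\|\hat{\mathbf w}-\mathbf w'\|^2/(2\mu).$$

Taking expectations in Equation 8 now proves (a).

For (b), sum Equation 8 over the $m$ steps. Each iterate is within $m\eta\lambda$ of $\mathbf w$, so replacing it by $\mathbf w$ changes $\xi$ by at most $(\lambda+\sigma\operatorname{diam}\mathcal H)m\eta\lambda$. Replacing the empirical distribution by $\mathbb D$ changes the average of $\xi(\mathbf w,\cdot)$ by at most $2\kappa$. □

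### A.2 Proof of Theorem 1

Write $\mathbb E_{\mathbb D}$ for expectation when the examples are drawn independently from $\mathbb D$. Uniform sampling from a dataset is the case where $\mathbb D$ is its empirical distribution. Suppose SGD is at an arbitrary point $\mathbf v$ at time $t$, and draws from $\mathbb D$ thereafter. Lemma 4(a) and Equation 7 give, for $T\ge t$,

$$\mathbb E[R_{\mathbb D}(\mathbf w_T)]\le R_{\mathbb D}(\mathbf v)+\delta_t,\qquad\delta_t\triangleq\inf_{0<\mu\le1/(2\sigma)}\frac{\lambda^2}2\Big(\mu+\frac1\mu\sum_{s>t}\eta_s^2\Big).\tag{9}$$

Note that $\delta_t\to0$, and that $\delta_t$ does not depend on $\mathbb D$.

The variance of $L(\mathbf w_T,z)$ is continuous in $\mathbb D\in\mathcal P(F)$, and empirical distributions are dense. This variance is therefore at most $V_T$ for all $\mathbb D\in\mathcal P(F)$. By convexity of the variance, so is that of $R_{\mathbb D}(\mathbf w_T)$.

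Suppose $\mathbb D$ gives mass at least $\rho>0$ to each element of $F$. Any $\mathbf v\in W_t(F)$ is produced by a prefix of probability at least $\rho^t$. By Cauchy–Schwarz, conditioning on this prefix shifts the mean of $R_{\mathbb D}(\mathbf w_T)$ by at most $\sqrt{V_T\rho^{-t}}$. Hence,

$$\mathbb E_{\mathbb D}[R_{\mathbb D}(\mathbf w_T)]\le R_{\mathbb D}(\mathbf v)+\delta_t+\sqrt{V_T\rho^{-t}}\qquad\text{for all }\mathbf v\in W_t(F),\ T\ge t.\tag{10}$$

**Part (a).** Let $a_T\triangleq\hat R(S,\mathbb P)$ and $b_T\triangleq\min_\theta\hat R(S,\theta)$ after $T$ steps. Equation 9 gives $a_T\le a_t+\delta_t$ for $T\ge t$, so $a_T$ converges to some $a$. Letting $T\to\infty$ in Equation 10, along a subsequence with $V_T\to0$, gives $a\le b_t+\delta_t$. Since $b_t\le a_t$, we conclude that $b_t\to a$.

**Part (b).** Take $h_0,h_1\in\mathcal K_F$. Since $\mathcal K_F$ grows with $F$, we may assume that $F$ contains any prescribed finite set. Fix $\alpha$ and $\epsilon\in(0,1)$. Choose $\mathbf v_i\in W_{t_i}(F)$ with $\delta_{t_i}\le\epsilon$ and $\|\ell_{\mathbf v_i}-\ell_{h_i}\|_\infty\le\epsilon$, for $i=0,1$. Then choose $T\ge\max(t_0,t_1)$ such that:

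- $V_T(\epsilon/k)^{-\max(t_0,t_1)}\le\epsilon^2$ and $kV_T\le\epsilon^2$;
- every point of $W_T(F)$ has a profile within $\epsilon$ of that of a point of $\mathcal K_F$.

The second requirement holds for all large $T$, by compactness.

For $\mathbb D\in\mathcal P(F)$, let $\mathbb D^\epsilon$ mix $\mathbb D$ with the uniform distribution on $F$, giving the latter weight $\epsilon$. Define the continuous map $u(\mathbb D)\triangleq\mathbb E_{\mathbb D^\epsilon}[\ell_{\mathbf w_T}]-\bar\ell$. Equation 10, applied to $\mathbf v_0$ and $\mathbf v_1$, gives $\langle\mathbb D^\epsilon,u(\mathbb D)\rangle\le3\epsilon$. As $|u|\le1$, we have $\langle\mathbb D,u(\mathbb D)\rangle\le5\epsilon$.

By Lemma 1, $u(\mathbb D)\le5\epsilon$ on $F$ for some $\mathbb D$. Under $\mathbb D^\epsilon$,

$$\mathbb E\max_{z\in F}\big|L(\mathbf w_T,z)-\mathbb E\,L(\mathbf w_T,z)\big|\le\sqrt{kV_T}\le\epsilon,$$

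so some realization satisfies $\ell_{\mathbf w_T}\le\bar\ell+6\epsilon$ on $F$. Thus, some $h\in\mathcal K_F$ satisfies $\ell_h\le\bar\ell+7\epsilon$ on $F$, as required.

**Part (c).** Restrict to those $T$ with $\beta_\Theta(T)\le B/T$. For finitely supported $\mathbb D$, let $\pi_{T,\mathbb D}$ be the law of $\mathbf w_T$. Sequences drawn from $\mathbb D$ and $\mathbb D'$ can be coupled to differ in $T\,D_{\rm TV}(\mathbb D,\mathbb D')$ entries on average. The mean profiles of these laws therefore satisfy Equation 5.

The probability measures on $\mathcal H$ form a weakly compact space. By Tychonoff's theorem, the families $(\pi_{T,\mathbb D})_{\mathbb D}$ have a cluster point, $(\pi_{\mathbb D})_{\mathbb D}$, as $T\to\infty$. It also satisfies Equation 5. Each $\pi_{\mathbb D}$ is supported on $\mathcal K_{\operatorname{supp}\mathbb D}\subseteq\mathcal K_\infty$.

Let $\mathbf v\in W_t(F)$, for any $F$. Overwriting the first $t$ draws with the prefix that produces $\mathbf v$ changes each loss by at most $tB/T$. By Equation 9,

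$$\mathbb E_{\mathbb D}[R_{\mathbb D}(\mathbf w_T)]\le R_{\mathbb D}(\mathbf v)+\delta_t+tB/T.$$

Let $T\to\infty$. Then let $\mathbf v$ approach an arbitrary point of $\mathcal K_F$, with $t\to\infty$. This gives $\int R_{\mathbb D}\,d\pi_{\mathbb D}\le\min_{\mathcal K_\infty}R_{\mathbb D}$. Hence, $\pi_{\mathbb D}$ is supported on minimizers, and Lemma 2 applies. □

### A.3 Proof of Theorem 2

Fix $F$, and divide each infinite example sequence into consecutive blocks of length $m$. Call a sequence in $F$ *$(\mathbb D,\kappa,m)$-balanced* if each block's empirical distribution is within total variation $\kappa$ of $\mathbb D$. We first show that stability prevents balanced sequences from being trapped.

**Lemma 5.** *Assume the conditions of Theorem 2. For every $\mathbb D\in\mathcal P(F)$ and $\epsilon>0$, there is a $\kappa\in(0,\epsilon]$ with the following property. For every $m$ and all sufficiently large $j$, there is a $T_0$ such that SGD with step size $\eta_j$, run on any $(\mathbb D,\kappa,m)$-balanced sequence, satisfies*

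$$R_{\mathbb D}(\mathbf w_T)\le\min_{\mathcal K}R_{\mathbb D}+2\epsilon$$

*for all multiples $T\ge T_0$ of $m$.*

*Proof.* Let $r\triangleq\min_{\mathcal K}R_{\mathbb D}$. The stationary values of $R_{\mathbb D}$ form a compact set containing no interval. Thus, some interval $[a,a+4c]\subset(r+\epsilon,r+2\epsilon)$, with $c>0$, avoids them. Choose $\mu\le1/(2\sigma)$ with $\mu\lambda^2/2\le c$.

If $\hat{\mathbf w}=\mathbf w$, then $\mathbf w$ is stationary and $\varphi(\mathbf w)=R_{\mathbb D}(\mathbf w)$. This cannot happen on the compact band $\{a\le\varphi\le a+4c\}$. Choose $\kappa\in(0,\epsilon]$ such that $\|\hat{\mathbf w}-\mathbf w\|^2/(4\mu)\ge3\kappa$ on the band.

Fix $m$, and let $\eta=\eta_j$ with $j$ large. By Lemma 4(b), a balanced block that starts in the band lowers $\varphi$ by at least $\eta m\kappa/(2\mu)$. By uniform continuity, no block changes $\varphi$ by more than $c$. Consequently, along balanced blocks, a value $\varphi\le a+4c$ eventually falls below $a$. After that, $\varphi\le a+c$ at every block boundary.

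A sequence with finitely many unbalanced blocks is therefore of one of two types, by Equation 7:

- *low*, if $R_{\mathbb D}\le a+2c$ at all late block boundaries;
- *high*, if $R_{\mathbb D}>a+4c$ at all late block boundaries.

For large $j$, we have $\beta^\star(\eta)<2c$. Replacing one entry, by any element of $\mathcal Z$, then preserves the type. So does replacing finitely many entries.

For large $j$, Hausdorff convergence provides a finite example sequence whose last iterate has risk at most $r+\epsilon/2$. Overwrite the beginning of a balanced sequence with it. At the next block boundary, $\varphi\le r+\epsilon/2+\lambda^2m\eta<a$, so the modified sequence is low. Hence, every balanced sequence is low.

In particular, every balanced sequence has $\varphi<a$ at some block boundary. For a given boundary, this is an open condition in the product topology of $F^{\mathbb N}$. The balanced sequences form a compact set, so they all reach $\varphi<a$ by a common time $T_0$. At every later boundary, $R_{\mathbb D}\le a+2c\le r+2\epsilon$. □

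**Part (a).** Apply Lemma 5 with $m=n$. The cyclic order is balanced for every $\kappa$, and the risk changes by at most $\lambda^2n\eta_j$ within a block.

**Part (b).** Fix $h_0,h_1\in\mathcal K$, $\alpha$, $F$ and $\epsilon$. Cover $\mathcal P(F)$ by finitely many open total variation balls, with centers $\mathbb D_i$ and radii $\kappa_i/2$, where $\kappa_i$ is given by Lemma 5 for $\mathbb D_i$. Take the triangulation of order $m$, where $2k/m\le\min_i\kappa_i/2$. To each vertex $p$, assign a sequence $S_p$ that repeats a word of length $m$ with empirical distribution $p$.

Let $T$ be a multiple of $m^2$, and consider a splice of the length-$T$ sequences of a cell. Each block of length $m^2$ consists of $m$ periods, of which at most $k$ are cut. Its empirical distribution is thus within $k/m$ of the cell, and within $2k/m$ of any $\mathbb D$ in the cell. If $\mathbb D$ lies in the $i$-th ball, the splice extends to a $(\mathbb D_i,\kappa_i,m^2)$-balanced sequence.

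For large $j$, choose such a $T$ beyond the finitely many times $T_0$ given by Lemma 5. Let $f(S)\triangleq\ell_{\mathbf w_T}-\bar\ell$ on $F$, where SGD is run on the sequence $S$. For the splice above, $\langle\mathbb D_i,f(S)\rangle\le2\epsilon$, so

$$\langle\mathbb D,f(S)\rangle\le2\epsilon+\kappa_i\le3\epsilon.$$

Lemma 3 gives a point $\mathbf w\in W(\eta_j)$ with $\ell_{\mathbf w}\le\bar\ell+3\epsilon+2k\beta^\star(\eta_j)$ on $F$. Any limit point, as $j\to\infty$, lies in $\mathcal K$ and has profile at most $\bar\ell+3\epsilon$ on $F$. □

### A.4 Proof of Theorem 3: Lower Bounds

**Cases (a) and (b).** Suppose $\varepsilon(\mathcal A_n)\to0$, and $\beta_{\mathcal Z}\le B/n$ along a subsequence. For finitely supported $\mathbb D$, let $\pi_{n,\mathbb D}$ be the law of the output when $S\sim\mathbb D^n$ and $\theta\sim\mathbb P$. By coupling the datasets, the mean profiles satisfy Equation 5. Take a cluster point, as in Appendix A.2. Since the excess risk vanishes, the limiting measures are supported on minimizers over $\mathcal H$. By Lemma 2, $\mathcal H$ is $(1/B)$-convex. This proves both lower bounds.

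**Case (c).** Here $\sqrt n\,\beta_{\mathcal Z}$ may be large, so the output need not concentrate. We show that accuracy on a random sample extends to all splices of a few random samples.

We use two standard facts [2]. First, a mean-zero function $Y$ of $N$ independent variables, with bounded differences $\beta$, satisfies $\mathbb E[e^{sY}]\le e^{s^2N\beta^2/8}$. Second, the maximum of $M$ variables satisfying this bound has expectation at most $\beta\sqrt{(N/2)\ln M}$.

**Lemma 6.** *Let $g:F^n\to[0,1]$ have bounded differences $\beta$ and mean at most $\epsilon$ under $p^n$. Let $S_1,\dots,S_k\sim p^n$ be independent, and let $S_x$ be their splice with cut points $x$. Then, for a universal constant $C$ and every integer $j\ge0$,*

$$\mathbb E\big[\max_xg(S_x)\big]\le2^{(j+1)k}\epsilon+Ck\sqrt n\,\beta\,2^{-j/3}+k\beta.$$

*Proof.* Let $x^{(i)}$ be $x$ rounded down to multiples of $2^{-i}$. It takes at most $2^{(i+1)k}$ values, and it determines $x^{(i-1)}$. Each fixed splice has law $p^n$. Since $g\ge0$, we get $\mathbb E[\max_xg(S_{x^{(j)}})]\le2^{(j+1)k}\epsilon$.

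Let $I\triangleq\lceil\log_2n\rceil$. For $j<i\le I$, the splices at $x^{(i)}$ and $x^{(i-1)}$ use different sources in at most $k(n2^{-i}+1)\le3kn2^{-i}$ positions. Condition on their common entries. The difference of their $g$-values then has mean zero, and depends on at most $6kn2^{-i}$ independent entries. Thus,

$$\mathbb E\max_x\big[g(S_{x^{(i)}})-g(S_{x^{(i-1)}})\big]\le\beta\sqrt{3k^2n\,2^{-i}(i+1)\ln2}.$$

The sum over $i>j$ is at most $Ck\sqrt n\,\beta\,2^{-j/3}$. Finally, rounding at level $\max(j,I)$ changes at most $k$ entries. □

Since $\mathcal H$ is not $0$-convex, compactness gives $h_0,h_1,\alpha$, a finite $F$ and $a>0$ such that

$$\max_{z\in F}\big(L(h,z)-\bar\ell(z)\big)\ge6a\qquad\text{for all }h\in\mathcal H.$$

Let $q\triangleq1/(e\,k\cdot k!)$, and consider a learner with $T\beta_\Theta^2\le4a^2/k$ and $k\beta_{\mathcal Z}\le aq/8$. For $S\in F^n$, put $f(S)\triangleq\mathbb E_\theta[\ell_{\mathcal A(S,\theta)}]-\bar\ell$. By Equation 2, some realization of the output has a profile within $\sqrt{kT\beta_\Theta^2/4}\le a$ of the mean profile on $F$. Therefore,

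$$\max_{z\in F}f(S)(z)\ge5a\qquad\text{for every }S\in F^n.\tag{11}$$

Take a triangulation of order $m$, with $k/m\le a/2$ and $k^2n/m\le q/2$. Independently for each vertex $p$, draw $S_p\sim p^n$. Define

$$g_p(S)\triangleq\mathbb E_\theta[R_p(\mathcal A(S,\theta))]-\min_{\mathcal H}R_p.$$

Call a cell with first vertex $p$ *bad* if one of its splices has $g_p>a$.

Suppose no cell is bad. Each splice $S$ of a cell, and each $\mathbb D$ in that cell, then satisfy

$$\langle\mathbb D,f(S)\rangle\le\langle p,f(S)\rangle+a\le g_p(S)+a\le2a.$$

Lemma 3 gives an $S$ with $f(S)\le2a+2k\beta_{\mathcal Z}<5a$ on $F$, which contradicts Equation 11. So every outcome has a bad cell.

The Lovász local lemma [1] says the following. If each of finitely many events has probability at most $q$ and is mutually independent of all but $b$ of the others, and $eq(b+1)\le1$, then with positive probability none occurs. Whether a cell is bad depends only on the samples at its vertices, so here $b+1\le k\cdot k!$. Hence, some cell is bad with probability greater than $q$.

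Let $p$ be the first vertex of that cell. The joint law of its $k$ samples is within total variation $k^2n/m\le q/2$ of that of $k$ independent samples from $p^n$. Under the latter law, $\mathbb E[\max_xg_p(S_x)]\ge aq/2$.

Apply Lemma 6 with the least $j$ for which the middle term is at most $aq/8$. Then $2^j\le C'(1+\sqrt n\,\beta_{\mathcal Z})^3$, where $C'$ depends only on $a$ and $k$. We obtain $2^{(j+1)k}\varepsilon(\mathcal A)\ge aq/4$, which is Equation 4. In particular, $(\beta_n)$ is not attainable if $\sqrt n\,\beta_n$ has a bounded subsequence. □

### A.5 Proof of Theorem 3: Upper Bounds

By the Arzelà–Ascoli theorem, $\mathcal Z$ is totally bounded in the pseudometric $\sup_h|L(h,z)-L(h,z')|$. Fix a dense sequence $(\zeta_i)$, and let

$$\Omega(h)\triangleq\sum_{i\ge1}2^{-i}L(h,\zeta_i)^2\in[0,1].$$

Distinct profiles differ at some $\zeta_i$. Thus, $\Omega$ is continuous, strictly increasing and strictly convex as a function of a nonnegative profile. All minimizers below can be selected measurably, by the measurable maximum theorem.

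**Case (a).** Let $\mathcal H$ be $\gamma$-convex, with $\gamma>0$. Write $\hat R_S$ for the empirical risk on $S$. Return a minimizer $h$ of $\hat R_S$ that has the least $\Omega$ among all minimizers.

For any $h'$, let $h_\alpha$ satisfy Equation 3 for the pair $(h,h')$. Averaging over $S$ and using $\hat R_S(h)\le\hat R_S(h_\alpha)$ gives $\frac\gamma2\Delta(h_\alpha,h')^2\le\hat R_S(h')-\hat R_S(h)$ for $\alpha>0$. Any limit point of $h_\alpha$, as $\alpha\to0$, has profile at most $\ell_h$. By the tie-breaking rule, its profile equals $\ell_h$. Hence,

$$\frac\gamma2\Delta(h,h')^2\le\hat R_S(h')-\hat R_S(h).\tag{12}$$

Let $h'$ be the output on a dataset $S'$ that differs in one example. Put $a\triangleq\Delta(h,h')$ and $b\triangleq\Delta(h',h)$. Adding Equation 12 to its counterpart for $S'$ gives $\frac\gamma2(a^2+b^2)\le(a+b)/n$. With $s\triangleq1/(\gamma n)$, this reads $(a-s)^2+(b-s)^2\le2s^2$. Therefore,

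$$\|\ell_h-\ell_{h'}\|_\infty=\max(a,b)\le\frac3{\gamma n}.$$

The expected generalization error is at most $\beta_{\mathcal Z}$ [15, Equation 26], so the excess risk is also at most $3/(\gamma n)$. Choose $\gamma<\gamma^\star$ with $3/\gamma<\liminf n\beta_n$. For the finitely many $n$ with $\beta_n<3/(\gamma n)$, use a constant learner.

In the remaining cases, we fix $\delta\in(0,1)$. We construct learners with $\beta_{\mathcal Z}\le\beta_n$, $T\beta_\Theta^2\le\delta^2$ and excess risk at most $5\delta$, for all large $n$. Letting $\delta$ decrease slowly enough with $n$ then proves attainability.

**Case (b).** Choose $J$ such that $\zeta_1,\dots,\zeta_J$ form a $\delta$-net. Let $\hat p\in[0,1]^J$ be the empirical distribution after each example is moved to its nearest net point. For $x\in[0,2]^J$, let $h_x$ minimize

$$\sum_{i=1}^Jx_iL(h,\zeta_i)+\delta\,\Omega(h).$$

The minimizing profile is unique: if there were two, a hypothesis with profile at most their average would do strictly better. By compactness, $x\mapsto\ell_{h_x}$ is uniformly continuous. Choose $0<\tau\le\delta/J$ such that changing $x$ by at most $\tau$ in each coordinate changes the profile by at most $\delta/\sqrt J$.

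Let $T=J$, draw $\theta$ uniformly from $[0,\tau]^J$, and return $h_{\hat p+\theta}$. Then $T\beta_\Theta^2\le\delta^2$. Replacing an example shifts at most two coordinates of $\hat p$, each by $1/n$. This changes the law of $\hat p+\theta$ by at most $2/(n\tau)$ in total variation. Thus, $\beta_{\mathcal Z}\le2/(n\tau)$, which is at most $\beta_n$ for large $n$.

The empirical risk of the output exceeds the minimum by at most $2\delta+J\tau+\delta\le4\delta$. The excess risk is therefore at most $4\delta+2/(n\tau)$.

**Case (c).** Choose $h_1,\dots,h_N$, with $N\ge2$, whose profiles form a $\delta$-net, and fix any $h_0$. Since $\mathcal H$ is connected, there are chains $h_0=h_{i,0},h_{i,1},\dots,h_{i,m}=h_i$, of a common length, in which consecutive profiles differ by at most $\delta$. Define scores

$$s_i(z)\triangleq\delta\lfloor L(h_i,z)/\delta\rfloor+(i-1)\delta/N\in[0,2].$$

Then $|s_i-\ell_{h_i}|\le\delta$, and $|s_i(z)-s_l(z)|\ge\delta/N$ for all $z$ and $i\ne l$.

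Let $\hat\imath$ minimize the average score on $S$. Let $\Gamma$ be the gap between the two smallest averages, and put

$$x\triangleq\min\Big\{m,\ \frac{n\beta_n}4\Big(\Gamma-\frac4n\Big)_+\Big\}.$$

With $T=1$ and $\theta$ uniform on $[0,1)$, return $h_{\hat\imath,\lfloor x+\theta\rfloor}$. The possible outputs are adjacent in a chain, so $\beta_\Theta\le\delta$.

Replacing an example changes $\Gamma$ by at most $4/n$, and so changes $x$ by at most $\beta_n$. If $\hat\imath$ is unchanged, the mean profile moves by at most $\delta\beta_n$. If $\hat\imath$ changes, then $\Gamma\le4/n$ on both datasets, and both outputs are $h_0$. Hence, $\beta_{\mathcal Z}\le\beta_n$.

The output is $h_{\hat\imath}$ whenever $\Gamma\ge r_n\triangleq4/n+4m/(n\beta_n)$. By assumption, $r_n=o(1/\sqrt n)$. We claim that $\Pr\{\Gamma<r_n\}\to0$, uniformly in $\mathbb D$. Consider a pair $i\ne l$, and let $Y\triangleq s_i(z)-s_l(z)$, so that $\delta/N\le|Y|\le2$.

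- If $|\mathbb EY|\ge\delta/(2N)$, Chebyshev's inequality shows that the sample mean of $Y$ lies in $[-r_n,r_n]$ with probability $\mathrm O(1/n)$.
- Otherwise, $\operatorname{Var}Y\ge3\delta^2/(4N^2)$. The Berry–Esseen theorem then bounds this probability by $\mathrm O(\sqrt n\,r_n+1/\sqrt n)$.

The constants depend only on $\delta$ and $N$, so a union bound over pairs proves the claim.

Finally, the $N$ average scores converge to their means in expectation, uniformly in $\mathbb D$. The net costs $\delta$ in risk, and rounding the scores costs $2\delta$. The excess risk is thus at most $3\delta+o(1)$, which completes the proof. □
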